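# Store More, Gain Little: Streaming Submodular Maximization Beyond Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that the approximation barriers of streaming submodular maximization survive when the memory grows from nearly linear in the solution size $k$ to any polynomial in $k$, and well beyond. Under a matroid constraint, one pass and $O(k)$ stored elements are known to give ratios arbitrarily close to $\rho_\star\approx 3.146$. We show that every better constant requires $2^{k^{\Omega(1)}}$ bits, whereas the previous bound was only slightly above linear. Under $p$ matroid constraints, one pass and $O(k)$ stored elements give the ratio $4p$. We show that for every fixed $p$ the ratio remains $\Omega(p)$ even with $2^{k^{\delta}}$ bits and equally many passes, for some $\delta>0$. Both results hold for coverage functions. For general monotone submodular functions, we also show that one-pass algorithms with $2^{o(k)}$ bits have ratio $\Omega(p/\log p)$. All the bounds allow unlimited computation and oracle queries.

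## 1 Introduction

Many data summarization tasks ask for a feasible set that maximizes a submodular function. When the data arrives as a stream, the algorithm must discard most elements before it knows how useful they are. A basic question is how the quality of its solution depends on its memory.

The known algorithms fall into two groups. Those in the first group store roughly $k$ elements, where $k$ is the size of the largest feasible set. Chakrabarti and Kale (2015) obtained the ratio $4p$ for monotone objectives under $p$ matroid constraints, and Chekuri et al. (2015) extended it to $p$-matchoids. Feldman et al. (2018) matched this ratio with fewer queries, and obtained $4p+2$ for non-monotone objectives. For a single matroid, Feldman et al. (2022a) obtained $\rho_\star+\varepsilon$, where
$$\rho_\star=\alpha+2\approx3.146,\qquad \alpha>0,\quad e^\alpha=\alpha+2 .$$
Recently, Hajiaghayi et al. (2026a) showed that $\rho_\star$ is optimal for $k\operatorname{polylog} n$ bits, where $n$ is the number of elements. Their hard streams have only $k^{1+o(1)}$ elements, so an algorithm with memory $k^{1.01}$ can store them entirely.

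The algorithms in the second group use memory that is independent of $n$ but exponential in $k$, and their ratios are much better. Huang et al. (2020a) obtained $2+\varepsilon$ for a matroid, and Feldman et al. (2022b) obtained a ratio independent of $p$ for $p$ matroids. The latter work also showed that the ratio $o(p/\log p)$ needs memory super-polynomial in $p$. To the best of our knowledge, it remained possible that for every fixed $p$, memory polynomial in $k$ suffices for the ratio $2+\varepsilon$.

**Table 1.** Monotone submodular maximization in streams. Here $p$ and $\varepsilon$ are fixed, and $c>0$ is an absolute constant.

| Constraint | Passes | Ratio | Memory | Reference |
|---|---|---|---|---|
| Matroid | 1 | $\rho_\star+\varepsilon$ | $O(k)$ elements suffice | Feldman et al. (2022a) |
| Matroid | 1 | $2+\varepsilon$ | exponential in $k$ suffices | Huang et al. (2020a) |
| Matroid | 1 | $\rho_\star-\varepsilon$ | more than $k\operatorname{polylog}n$ needed | Hajiaghayi et al. (2026a) |
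| $p$-matchoid | 1 | $4p$ | $O(k)$ elements suffice | Chekuri et al. (2015) |
| $p$ matroids | 1 | $O(1)$ | exponential in $k$ suffices | Feldman et al. (2022b) |
| Matroid | 1 | $\rho_\star-\varepsilon$ | $2^{k^{\Omega(1)}}$ needed | This paper |
| $p$ matroids | $2^{k^{o(1)}}$ | $cp$ | $2^{k^{\Omega(1)}}$ needed | This paper |
| $p$-matchoid | 1 | $cp/\log p$ | $2^{\Omega(k)}$ needed | This paper |

In this paper, we rule out this possibility. For a matroid, the optimal one-pass ratio is exactly $\rho_\star$ for every memory bound from $O(k)$ elements up to $2^{k^{o(1)}}$ bits. For $p$-matchoids, the optimal ratio is $\Theta(p)$ throughout this range, even with $2^{k^{o(1)}}$ passes. Finally, the exponential dependence on $k$ in one-pass algorithms whose ratio is independent of $p$ is necessary.

### 1.1 Additional Related Work

Under a cardinality constraint, the ratio $2+\varepsilon$ is achievable in one pass (Badanidiyuru et al., 2014), and beating $2$ requires memory nearly linear in $n$ (Feldman et al., 2020). McGregor and Vu (2019) proved a similar barrier at $e/(e-1)$ for multiple passes. For $p$-matchoids, multiple passes give $p+1+\varepsilon$ (Huang et al., 2020b).

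For matchings in simple graphs, the one-pass semi-streaming ratio is $2$ for the cardinality objective (Assadi et al., 2026). For submodular objectives it lies between $3.869$ and $3.916$ (Hajiaghayi et al., 2026b). These lower bounds cannot extend to arbitrary polynomial memory, which stores the whole graph.

### 1.2 Our Technique

With enough polynomial memory, an algorithm can keep an element for every position in our constraints, such as every part of a partition matroid. It can also keep one for every guess of $O(\log k)$ bits about the rest of the input. A hard instance therefore needs very many possible optimal solutions, and elements taken from the wrong ones must overlap heavily.

Our main tool is Proposition 6. An *address* is a short tuple over $[N]$, a *key* is a $\pm1$ coloring of $[N]$, and the *label* of an address is its majority color. Resampling a few entries of an address rarely changes its label. However, someone who knows the key can resample them so that the label becomes uniformly random. Hence, elements built from the correct key spread evenly over the universe, while elements built from other keys concentrate. There are only $\operatorname{poly}(N)$ addresses but $2^{\Omega(N)}$ keys, and this gap yields the memory bound.

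Several ingredients come from earlier work. Sellers, buyers, price walks, late disclosure of keys and the rule for making offers are due to Hajiaghayi et al. (2026a). Lemma 7 rederives their scheme, and we claim no novelty for it. Splitting a date into turns follows Feldman et al. (2020). Labeling points by noise-stable functions is familiar from lower bounds for streaming matching (Goel et al., 2012). Our multi-pass bound uses set disjointness as in McGregor and Vu (2019), and it encodes equality constraints in the spirit of hardness proofs for set packing (Hazan et al., 2006; Lee et al., 2025). Our last bound combines a constraint in the style of Feldman et al. (2022b) with a simplified version of the functions of Balcan and Harvey (2011).

## 2 Preliminaries

A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. It is a *coverage function* if every element is a set of *features* and $f(S)$ is the fraction of features covered by $S$.

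In all our constraints, each element occupies some *vertices*, and a set is feasible if no two of its elements share a vertex. With one vertex per element this is a partition matroid, and with at most $p$ it is a $p$-matchoid. We write $n=|\mathcal N|$, and $k$ is the size of the largest feasible set.

The algorithm knows $\mathcal N$, $f$ and the constraint in advance, so it can simulate any oracle. A subset of $\mathcal N$ then arrives as a stream, and at the end the algorithm must output a feasible set of arrived elements. Computation and random bits are free, and we count only the bits kept between arrivals. The algorithm has ratio $\rho$ if on every stream its expected value is at least $1/\rho$ times the optimum over the arrived elements.

Our results are the following. In each of them, the hard instances satisfy $\log n=O(k)$.

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many $k$, every one-pass algorithm with ratio $\rho_\star-\varepsilon$ for coverage functions under a partition matroid of rank $k$ uses more than $2^{k^\delta}$ bits.*

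**Theorem 2.** *For every $p\ge4000$ there is $\delta>0$ such that the following holds for infinitely many $k$. If an algorithm has ratio $p/4000$ for coverage functions under $p$ partition matroids, then its number of passes times its number of bits is at least $2^{k^\delta}$.*

**Theorem 3.** *There is $c>0$ such that, for every large enough $p$ and infinitely many $k$, every one-pass algorithm with ratio $cp/\log p$ for monotone submodular functions under a $p$-matchoid uses more than $2^{ck/p^4}$ bits.*

## 3 Lower Bounds

In this section we prove the three theorems, beginning with the tools they share.

**Reduction 4.** *In Theorems 1 and 2, we may let the features form a probability space, with $f(S)$ the probability that a random feature is covered.*

*Proof.* Sample $O(k\log n/\zeta^2)$ features. By Hoeffding's inequality and a union bound, this can be done so that the value of every set of size at most $k$ changes by at most $\zeta$. Our bounds have constant slack, so a small constant $\zeta$ suffices. ∎

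The one-pass bounds use *keyed streams*. Let $K$ be a finite set of keys and $\tau$ a positive integer. Suppose that each element $e$ has a *guess* $\kappa(e)\in K^\tau$ and a *round* $r(e)\in[\tau]$. Replace each element by $2|K|$ interchangeable copies, distinguished by *tags*.

Draw a uniform $\kappa^*\in K^\tau$, and an independent uniform tag for each element. Round $r$ presents the elements of that round whose guess agrees with $\kappa^*$ in positions $1,\dots,r-1$. They come in a fixed order and carry their drawn tags. In particular, all the elements with guess $\kappa^*$ arrive.

An arrived element $e$ is *lucky* if $\kappa(e)_j=\kappa^*_j$ for some $j\ge r(e)$. Otherwise, it is a *decoy*.

**Lemma 5.** *A one-pass algorithm with at most $\sqrt{|K|}$ bits outputs a lucky element with probability $O(\tau^2/\sqrt{|K|})$.*

*Proof.* Fix the algorithm's random bits, a round $r$ and a position $j\ge r$. Condition on all the keys other than $\kappa_j^*$ and on all the tags outside round $r$. For $g\in K$, let $E_g$ be the set of elements arriving in round $r$ whose guess has $g$ in position $j$. These sets are disjoint and do not depend on $\kappa^*_j$.

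The memory state $\sigma$ after round $r$ depends only on the tags of this round, and the output is a function of $(\sigma,\kappa_j^*)$. For every pair $(\sigma,g)$ whose output contains a copy of an element of $E_g$, fix one such copy and view it as a prediction of that element's tag.

Let $B=\lceil\sqrt{|K|}\rceil$. The predictions of a fixed $\sigma$ concern distinct elements, so $2B$ of them are correct with probability at most $|K|^{2B}(2|K|)^{-2B}=2^{-2B}$. There are at most $2^B$ states. Hence, with probability at least $1-2^{-B}$, the actual state makes fewer than $2B$ correct predictions.

The key $\kappa_j^*$ is uniform and independent of the tags, and only arrived copies may be output. Thus, the output meets $E_{\kappa_j^*}$ with probability at most $2^{-B}+2B/|K|$. A union bound over $r$ and $j$ completes the proof. ∎

For a matrix $M$, let $M(x,B)=\sum_{y\in B}M(x,y)$ and $M(B,y)=\sum_{x\in B}M(x,y)$.

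**Proposition 6.** *For every power of two $L\ge2$ and every $\eta>0$, there are constants $d\ge2$, $R_0$ and $c_0>0$ such that the following objects exist for every large even $N$:*

- *a set $X$ of $N^d$ addresses and a set $K$ of keys with $2^{c_0N}\le|K|\le2^N$;*
- *a symmetric, positive semidefinite, stochastic matrix $\Gamma$ on $X$;*
- *for every $g\in K$, a labeling $\lambda_g\colon X\to[L]$ and a non-negative matrix $M_g$ on $X$.*

*They have the following properties.*

*(a) Every label class $C$ of $\lambda_g$ has size $|X|/L$ and obeys $M_g(x,C)\le1/L$ and $M_g(C,x)\le1/L$ for all $x$. The entries of $M_g$ sum to at least $(1-\eta)|X|$.*

*(b) For every $g$, all but an $\eta$ fraction of the addresses $x$ are $g$-stable. This means that $M(x,\{y:\lambda_g(y)\ne\lambda_g(x)\})\le\eta$ for $M=\Gamma$ and for every $M=M_{g'}$ with $g'\ne g$.*

*(c) If $w\colon X\times K\to[0,1/R_0]$ obeys $\sum_gw(x,g)\le1$ for all $x$, then for every $B\subseteq X$,*
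$$\sum_{x,g}w(x,g)M_g(x,B)\le\sum_{x,g}w(x,g)\Gamma(x,B)+\eta|X| .$$

We defer the proof of Proposition 6 to Section 3.4.

### 3.1 Proof of Theorem 1

Fix a large power of two $L$, and let
$$\gamma=\frac{L+2}{L-2},\qquad\theta=1-\frac1\gamma,\qquad D=\Big\lceil\frac{\alpha}{\ln\gamma}\Big\rceil .$$
A *walk* makes a $\pm1$ step between every two consecutive *dates*. A random walk steps up with probability $1/(1+\gamma)=1/2-1/L$, so it tends to $-\infty$ almost surely. The *rise* $H$ at a date is the largest position from that date on, minus the current position. It is independent of the past and obeys $\Pr[H\ge h]=\gamma^{-h}$. Consequently,
$$\mathbb E[\gamma^{\min\{H,j\}}]=1+j\theta\qquad\text{for every integer }j\ge0.\tag{1}$$

A *buyer* follows a walk and has an independent uniform *coin* in $[0,1)$ for each date. It makes an *offer* on its first date. After an offer on a date $t_0$, it schedules its next offer as follows.

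Measure positions relative to the position on date $t_0$, and let $t_1<t_2<\dots$ be the later dates with position $-1$. Let $P_{j,i}$ be the largest position during $[t_j,t_i]$, and let $G(h)=1-\gamma^{-\max\{D-1-h,0\}}$. Define $\pi_1,\pi_2,\dots$ recursively by
$$\sum_{j=1}^i\pi_j\,G(P_{j,i})=G(P_{0,i}).\tag{2}$$
This is possible since $G(P_{i,i})=G(-1)>0$. The next offer is made on date $t_i$ if the coin of date $t_0$ lies in $[\sum_{j<i}\pi_j,\sum_{j\le i}\pi_j)$. If there is no such $i$, the buyer makes no more offers. Note that deciding whether to make an offer on a date requires only the past.

Let $H_i$ be the rise at the $i$-th offer, and call this offer *active* if $H_i<D$. Let $A$ be the number of offers and $F$ the number of active offers, either of which may be infinite. Define
$$b=\gamma^{-F},\qquad s_i=\gamma^{1-i-D},\qquad\bar s=\mathbb E[s_A],\qquad\psi(b)=1-b+b\ln b ,$$
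where $\psi(0)=1$.

**Lemma 7.**

1. *The numbers $\pi_i$ are non-negative and sum to at most $1$.*
2. *Fix a walk that tends to $-\infty$ and the coins before date $t$, and suppose that the $i$-th offer is on date $t$. Then $\mathbb E[b]\le s_i\gamma^{H_i}$, with equality if this offer is active.*
3. *As $L\to\infty$, the sum $\mathbb E[\psi(b)]+\bar s$ tends to $1/\rho_\star$, and $\bar s$ tends to a positive limit.*

*Proof.* Suppose the first part holds for $\pi_1,\dots,\pi_i$, where $i\ge0$. The function $G$ is non-increasing, so $G(P_{j,i+1})=\min\{G(P_{j,i}),G(P_{i,i+1})\}$ for $j\le i$. By (2), we get $\sum_{j\le i}\pi_jG(P_{j,i+1})\le G(P_{0,i+1})$, and thus $\pi_{i+1}\ge0$. If $G(P_{0,i+1})=0$, then $\pi_{i+1}=0$. Otherwise, (2) and $G(P_{j,i+1})\ge G(P_{0,i+1})$ give $\sum_{j\le i+1}\pi_j\le1$.

For the second part, note that $\pi_i>0$ requires $P_{0,i}\le D-2$. Hence, between consecutive offers the walk climbs at most $D-2$ above the earlier one. Each offer is one level below its predecessor. Therefore, offer $i-j$ is inactive exactly when $H_i\ge D+j$. In particular, the active offers form an initial segment, and at most $\max\{H_i-D,0\}$ offers before the $i$-th are inactive.

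For the fixed walk, start the process with an offer on date $t$, and let $V(t)$ be the expectation of $\gamma^{-F}$ for this process. We claim that $V(t)$ equals $V^*(t)=\gamma^{-\max\{D-H,0\}}$, where $H$ is the rise at $t$. If $H\ge D$, both equal $1$. Otherwise,
$$V(t)=\gamma^{-1}\Big(1-\sum_j\pi_j\big(1-V(t_j)\big)\Big).$$
If $t_l$ is the last date with position $-1$, then $1-V^*(t_j)=G(P_{j,l})$ and $H=P_{0,l}$. By (2), $V^*$ obeys the same recursion. Thus, $\sup|V-V^*|\le\gamma^{-1}\sup|V-V^*|$, which proves the claim. Including the earlier offers gives
$$\mathbb E[b]\le\gamma^{-(i-1)+\max\{H_i-D,0\}}\cdot\gamma^{-\max\{D-H_i,0\}}=s_i\gamma^{H_i},$$
with equality when $H_i<D$.

For the third part, let $\nu=\mathbb E[\gamma^{-A}]$, so that $\bar s=\gamma^{1-D}\nu$ and $\sum_i\Pr[A\ge i]\,\theta\gamma^{1-i}=1-\nu$. Given that the $i$-th offer is made, $\Pr[H_i=h]=\theta\gamma^{-h}$. The claim about $V$, the identity $1-b=\sum_{i\le F}\theta\gamma^{1-i}$ and the second part give, respectively,
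$$\mathbb E[b]=\gamma^{-D}(1+D\theta),\qquad1-\mathbb E[b]=(1-\nu)(1-\gamma^{-D}),$$
$$\mathbb E[b\ln b]=-\ln\gamma\cdot\sum_i\Pr[A\ge i]\sum_{h<D}\theta\gamma^{-h}s_i\gamma^h=-D\ln\gamma\cdot\gamma^{-D}(1-\nu).$$
As $L\to\infty$, both $D\theta$ and $D\ln\gamma$ tend to $\alpha$. The first two equations give $\nu\to\alpha/(e^\alpha-1)=\alpha/(\alpha+1)$. Therefore,
$$\mathbb E[\psi(b)]+\bar s\;\to\;1-e^{-\alpha}\Big(1+\alpha+\frac{\alpha}{\alpha+1}-\frac{\alpha}{\alpha+1}\Big)=\frac1{\alpha+2}.\qquad∎$$

We can now describe the instance. Fix positive integers $J,\Lambda,T,m$ and reals $\varphi,\eta\in(0,1)$, and apply Proposition 6. The notation $O(\eta)$ hides constants that depend on the other parameters, but not on $N$.

There are $T'=T+\Lambda$ dates, each consisting of $m$ *turns*. A key vector $\kappa$ lists, for $t=1,\dots,T'$ in order, the keys $h_{t,1},\dots,h_{t,m},g_t$.

**Agents.** Let $Z=X^{T'}$. An *agent* is a pair $(a,x)\in[T]\times Z$, and it is *alive* on dates $a,\dots,a+\Lambda$. Under $\kappa$, its walk starts at position $0$ on date $a$, and steps up after date $t$ exactly when $\lambda_{g_t}(x_t)<L/2$. For a uniform $x$, this is a random walk.

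An agent acting as a *seller* makes a *sale* whenever it first reaches one of the positions $0,\dots,J$ while alive. The *height* of the sale is this position. Let $W=\mathbb E[\gamma^j]$, where $j$ is the height of the last sale of a random seller.

An agent acting as a buyer makes offers as described above. Its *closing date* is the date of its last offer while alive. Let $\bar s_\Lambda=\mathbb E[s_i]$, where $i$ is the index of this offer.

**Features.** A feature consists of a uniformly random buyer, a spare coin for each date, and a triple $(\mathrm{flag},u,v)$ for every $(t,i,h)\in[T']\times[m]\times K$. The flag is on with probability $\varphi$, the numbers $u$ and $v$ are uniform in $[0,1)$, and all these variables are independent.

Under $\kappa$, the feature's *turn* on date $t$ is the first $i$ for which the triple $(t,i,h_{t,i})$ is flagged. The buyer's coin for date $t$ is the number $u$ of this triple, or the spare coin if there is no such $i$. These coins are uniform, independent, and independent of the flags.

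**Elements.** For $x,y\in Z$, let
$$Q_{\kappa,t}(x,y)=|X|^{1-t}\prod_{s=t}^{T'}M_{g_s}(x_s,y_s).$$
If $C\subseteq Z$ is the set of addresses having a given sequence of $T'$ labels under $\kappa$, then Proposition 6(a) gives
$$Q_{\kappa,t}(x,C)\le L^{-T'},\qquad Q_{\kappa,t}(C,y)\le L^{-T'}.\tag{3}$$

Fix $\kappa$, $t$ and $y$. To every seller $(a,x)$ whose last sale under $\kappa$ is on date $t$, at some height $j$, assign an interval of length $\gamma^jQ_{\kappa,t}(x,y)/W$. By the second inequality of (3), these lengths sum to at most
$$\frac1W\sum_a\mathbb E\big[\gamma^j\cdot\mathbf 1[\text{the last sale occurs }t-a\text{ dates after the start}]\big]\le1.$$
We can therefore place the intervals disjointly inside $[0,1)$.

There is an element for every key vector $\kappa$, seller $(a,x)$ and turn $i$. Let $t$ be the date of this seller's last sale under $\kappa$. The element covers a feature with buyer $(a',y)$ if the following conditions hold under $\kappa$:

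- the buyer's closing date is $t$;
- the feature's turn on date $t$ is $i$;
- the number $v$ of the triple $(t,i,h_{t,i})$ lies in the seller's interval for $(\kappa,t,y)$.

The element's guess is $\kappa$, and its round is the position of $h_{t,i}$ in the key vector. The partition matroid allows one element for each pair of a seller and a turn. We present the elements as a keyed stream.

**Lemma 8.** *The elements with guess $\kappa^*$ form a feasible set of value at least $1-2\Lambda/T-(1-\varphi)^m-O(\eta)$.*

*Proof.* There is one such element in each part. Consider a date $t\in(\Lambda,T]$. Every age $t-a\in\{0,\dots,\Lambda\}$ is possible on this date. Hence, if all the rows of $Q_{\kappa^*,t}$ summed to $1$, the total length of the intervals would average $1$ over $y$. By Proposition 6(a), the actual average is $1-O(\eta)$.

A feature is uncovered only if its closing date is outside $(\Lambda,T]$, it has no turn on that date, or its number $v$ misses all the intervals. These events account for the three error terms. ∎

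The next lemma is the heart of the proof.

**Lemma 9.** *For every $\kappa^*$, every feasible set $S$ of decoys obeys*
$$f(S)\le\mathbb E[\psi(b)]+\frac{\mathbb E[\min\{\gamma^J,\bar s_\Lambda\gamma^H\}]}{(1-\varphi)W}+O(\eta).$$

*Proof.* For the analysis, extend all the walks beyond the last key by one common sequence of independent random steps, and add fresh coins for the later dates. The *true data* of a feature consists of these extensions, its buyer, its spare coins, and the triples $(t,i,h^*_{t,i})$. It determines the buyer's value $b$ under $\kappa^*$, which is distributed as in Lemma 7.

Group the elements of $S$ by their date $t$, turn $i$ and guessed key $h_{t,i}\ne h^*_{t,i}$. Whether $t$ is the closing date does not depend on the coins after date $t$. Moreover, the keys that precede $h_{t,i}$ in a decoy's guess are correct. Thus, given the true data, whether a group covers the feature depends only on the triple $(t,i,h_{t,i})$. It follows that the groups cover the feature independently, each with probability at most $\varphi$.

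Let $p_e$ be the probability that $e$ covers the feature, given the true data. We have $1-z\ge e^{-z/(1-\varphi)}$ for $0\le z\le\varphi$, and $1-e^{-z}\le\psi(b)+bz$ for $z\ge0$. Therefore,
$$f(S)\le\mathbb E\Big[1-\exp\Big(-\frac{\sum_{e\in S}p_e}{1-\varphi}\Big)\Big]\le\mathbb E[\psi(b)]+\frac1{1-\varphi}\sum_{e\in S}\mathbb E[b\,p_e].\tag{4}$$

Fix a decoy $e$ with guess $\kappa$, seller $(a,x)$, turn $i$, date $t$ and height $j$. Write $Q=Q_{\kappa,t}$. Let $\mathcal C_{a',y}$ be the event that the buyer $(a',y)$ closes on date $t$ when it follows its walk under $\kappa$, uses the true coins before $t$, and uses the number $u$ of the guessed triple on date $t$. Integrating over the flags and $v$ gives
$$\mathbb E[b\,p_e]=\frac{\varphi(1-\varphi)^{i-1}}{WT|Z|}\,\gamma^j\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_{a',y}Q(x,y)\,\mathbb E\big[b\cdot\mathbf 1[\mathcal C_{a',y}]\big].$$

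The walks under $\kappa$ and $\kappa^*$ agree until date $t$. Hence, on $\mathcal C_{a',y}$ the buyer makes an offer on date $t$ under both, with the same index $l$. The true coins from date $t$ on are independent of this event. By Lemma 7, we can replace $b$ in $\Sigma$ by the upper bound $\min\{1,s_l\gamma^{H(y)}\}$, where $H(y)$ is the buyer's rise on date $t$ under $\kappa^*$.

By the first inequality of (3), the labels of $y$ under $\kappa$, weighted by $Q(x,\cdot)$, are dominated by uniform labels. Consequently,
$$\sum_{a',y}Q(x,y)\Pr[\mathcal C_{a',y}]\le1,\qquad\sum_{a',y}Q(x,y)\,\mathbb E\big[s_l\cdot\mathbf 1[\mathcal C_{a',y}]\big]\le\bar s_\Lambda.\tag{5}$$

Suppose that $x_s$ is $g_s^*$-stable for every $s$. Since $e$ is a decoy, $g_s\ne g_s^*$ for all $s\ge t$. By Proposition 6(b), apart from a set of $Q(x,\cdot)$-weight at most $T'\eta$, every $y$ has the same true labels as $x$ from date $t$ on. For such $y$ we have $H(y)=H(x)$. The rise $H(x)$ depends only on the extension of the walks, so it is independent of $\mathcal C_{a',y}$. Now (5) gives
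$$\Sigma\le\mathbb E[\min\{1,\bar s_\Lambda\gamma^{H(x)}\}]+O(\eta).$$

The seller is at a record on date $t$, so $j+H(x)$ equals the overall maximum $H^*$ of its true walk. Thus,
$$\gamma^j\Sigma\le\mathbb E[\min\{\gamma^J,\bar s_\Lambda\gamma^{H^*}\}]+O(\eta).$$
This bound does not depend on which decoy of the part was chosen. For the $O(\eta)$ fraction of sellers that have an unstable coordinate, we use $\gamma^j\Sigma\le\gamma^J$ instead.

Finally, sum over the parts. We have $\sum_i\varphi(1-\varphi)^{i-1}\le1$, and for a uniformly random one of the $T|Z|$ sellers, $H^*$ is distributed as $H$. Substituting into (4) proves the lemma. ∎

*Proof of Theorem 1.* Fix a small $\zeta>0$. Choose $L$ so that $\mathbb E[\psi(b)]+\bar s\le1/\rho_\star+\zeta$ and $\bar s>0$. Take an integer $J'\ge0$ with $\gamma^{-J'}\le\bar s$. Since $\bar s\le\bar s_\Lambda$, Equation (1) gives
$$\mathbb E[\min\{\gamma^J,\bar s_\Lambda\gamma^H\}]\le\bar s_\Lambda\big(1+(J+J')\theta\big).$$
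As $\Lambda\to\infty$, we have $\bar s_\Lambda\to\bar s$ and $W\to1+J\theta$. We can therefore choose $J$, then $\Lambda$, and then $\varphi$ so that the middle term in Lemma 9 is at most $\bar s+\zeta$. Next, choose $T$ and $m$, and finally $\eta$, so that the optimum is at least $1-\zeta$ and every feasible set of decoys has value at most $1/\rho_\star+3\zeta$.

Let $N\to\infty$. By Lemma 5, an algorithm with at most $\sqrt{|K|}$ bits has expected value at most $1/\rho_\star+4\zeta$ on some stream. For small $\zeta$, this contradicts the ratio $\rho_\star-\varepsilon$. Since $k=mTN^{dT'}$, $\log n=O(N)$ and $|K|\ge2^{c_0N}$, the theorem holds with $\delta=1/(2dT')$. ∎

### 3.2 Proof of Theorem 2

We now use the constraint to force nearby addresses to have equal labels. Let $q$ be the largest power of two with $8q\le p$, and set
$$L=q^4,\qquad\beta=q^{-2},\qquad t=4q^6,\qquad\eta=q^{-6}/1000 .$$
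Apply Proposition 6, identify the labels with $\mathbb F_q^4$, and let $R\ge\max\{R_0,2\}$ be a multiple of $q$.

The sellers are the pairs $(x,i)\in X\times[R]$, and their number is $k_0=R|X|$. On each of two *sides*, place $8R/q$ *hubs* at every address. Each hub has $q$ *slots*, indexed by $\mathbb F_q$. Independently for each side, the seller $(x,i)$ draws an address $y\sim\Gamma^t(x,\cdot)$, a uniform hub at $y$, and a uniform slot of this hub.

There is an element $(x,i,g)$ for every seller and key, and its label is $\ell=\lambda_g(x)$. For each of the seller's two hubs, with slot $z$, the element occupies the vertices
$$(\text{hub},\,j,\,a,\,\ell_ja+z)\qquad\text{for all }j\in[4],\ a\in\mathbb F_q .$$
It has one vertex for each choice of a side, $j$ and $a$. The constraint is thus an intersection of $8q\le p$ partition matroids, and we repeat one of them to reach $p$.

Lines of different slopes meet. Hence, two elements sharing a hub are disjoint at that hub exactly when they have equal labels and different slots. In particular, a feasible set has at most one element per seller, so $k\le k_0$.

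A feature is a uniform triple $(y,\ell,v)\in X\times[L]\times[0,1)$. The element $(x,i,g)$ covers it if $\ell=\lambda_g(x)$ and $v$ lies in an interval of length $LM_g(x,y)/R$. By Proposition 6(a), these intervals can be chosen disjoint for every fixed $(g,y,\ell)$. The element then covers measure $M_g(x,B)/k_0$ among the features with $y\in B$.

Given a labeling of the hubs by $[L]$, let $d_\ell(y)$ be the fraction of first-side hubs at $y$ that have label $\ell$, and let $D_\ell=\Gamma^td_\ell$. A seller $(x,i)$ is *light* if its two hubs have the same label $\ell$ and $D_\ell(x)<\beta$.

**Lemma 10.** *For large $N$, the hubs and slots can be chosen so that:*

1. *for every key $g$, the elements with key $g$ contain a feasible set of value at least $1/3$;*
2. *every labeling of the hubs has at most $65k_0/q$ light sellers.*

*Proof.* Each slot is chosen by $1/8$ sellers in expectation. By Markov's inequality, with probability at least $1/2$, at most $k_0/2$ sellers share a slot with another seller.

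Fix $g$. By Proposition 6(b), a step of $\Gamma$ from a uniform address changes $\lambda_g$ with probability at most $2\eta$. Thus, the expected fraction of sellers $(x,i)$ that have a hub at an address $y$ with $\lambda_g(y)\ne\lambda_g(x)$ is at most $4t\eta=0.016$. By Hoeffding's inequality, this fraction exceeds $0.1$ with probability $e^{-\Omega(k_0)}$. Since $k_0\ge N^2$, we can take a union bound over the keys. The elements with key $g$ of the remaining sellers form a feasible set of value at least $1-0.5-0.1-\eta\ge1/3$.

Now fix a labeling of the hubs. The sellers are light independently. Each is light with probability at most $\beta$, as can be seen by conditioning on its second hub. For $u=65k_0/q$, the probability of $u$ light sellers is at most $(ek_0\beta/u)^u\le q^{-u}$. There are $16k_0/q$ hubs, and hence $q^{64k_0/q}$ labelings. A union bound completes the proof. ∎

Fix such a choice of hubs and slots.

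**Lemma 11.** *Let $S$ be a feasible set in which no key appears with two different indices $i$. Then $f(S)\le67/q$.*

*Proof.* Give each hub the common label of the elements of $S$ that use it, and label the unused hubs arbitrarily. The light sellers contribute at most $65/q$. Let $S_\ell$ consist of the other elements of $S$ that have label $\ell$. Their addresses obey $D_\ell(x)\ge\beta$.

Let $B_\ell=\{y:D_\ell(y)<\beta/2\}$. Since $\sum_\ell D_\ell(y)=1$, the features $(y,\ell,v)$ with $y\notin B_\ell$ have measure at most $2/(\beta L)=2/q^2$.

To bound the rest, let $w(x,g)=1/R$ if $(x,i,g)\in S_\ell$ for some $i$, and let $w(x,g)=0$ otherwise. Such an $i$ is unique by assumption, and $\sum_gw(x,g)\le1$ by feasibility. Take $x$ uniform and $y\sim\Gamma(x,\cdot)$. By Proposition 6(c), the measure that $S_\ell$ covers over $B_\ell$ is at most
$$\Pr[D_\ell(x)\ge\beta,\ D_\ell(y)<\beta/2]+\eta\le\frac4{\beta^2}\,\mathbb E\big[(D_\ell(x)-D_\ell(y))^2\big]+\eta .$$

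Use the inner product given by the uniform measure on $X$. The eigenvalues $\mu$ of $\Gamma$ lie in $[0,1]$, where $\mu^{2t}(1-\mu)\le1/(2t)$. Therefore,
$$\mathbb E\big[(D_\ell(x)-D_\ell(y))^2\big]=2\langle d_\ell,\Gamma^{2t}(I-\Gamma)d_\ell\rangle\le\|d_\ell\|^2/t .$$
Since $\sum_\ell\|d_\ell\|^2\le1$, summing over $\ell$ gives at most $4/(\beta^2t)+L\eta\le2/q^2$. In total, $f(S)\le65/q+4/q^2\le67/q$. ∎

*Proof of Theorem 2.* In $R$-party set disjointness, player $i$ holds a set $K_i\subseteq K$. The sets are promised either to be pairwise disjoint, or to have one common key and be otherwise disjoint. Distinguishing these cases with error at most $1/3$ requires $\Omega(|K|/(R\log R))$ bits of randomized communication (Chakrabarti et al., 2003).

Let player $i$ stream the elements $(x,i,g)$ with $x\in X$ and $g\in K_i$. The players simulate the algorithm by passing its memory along, and the last player evaluates the output.

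If the sets are disjoint, the value is at most $67/q$ by Lemma 11. If they share a key, the optimum is at least $1/3$ by Lemma 10. Since $p/4000<q/250$, the expected value is then at least $83/q$. Values are at most $1$, so the value exceeds $67/q$ with probability at least $16/q$. Hence, $O(q)$ repetitions solve disjointness.

As $q$ and $R$ are constants, the number of passes times the number of bits is $\Omega(2^{c_0N})$. Since $k=\Theta(N^d)$, the theorem holds with $\delta=1/(2d)$. ∎

### 3.3 Proof of Theorem 3

For general submodular functions, the number of keys can be exponential in $k$ itself. Take a power of two $q=\Theta(p/\log p)$ such that $L=8q^3$ obeys $q\log_2L+1\le p$. Let $m$ be large.

By a Chernoff bound, two random words of $[L]^m$ agree in more than $2m/L$ positions with probability at most $e^{-m/(3L)}$. Greedy selection thus gives a set $K\subseteq[L]^m$ of at least $e^{m/(3L)}$ keys, any two of which agree in at most $2m/L$ positions.

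For every map $h\colon K\to[q]$, we define a function on *symbols* $(i,\ell,s)\in[m]\times[L]\times[q]$. Let
$$A_g=\{(i,g(i),s):i\in[m],\ s\ne h(g)\},\qquad\Delta=\frac m{4q^2},\qquad\chi(j)=\frac{jm}q-\Delta\binom j2 .$$
Distinct keys obey $|A_g\cap A_{g'}|\le\Delta$, and $\chi(j)\ge jm/(2q)$ for $j\le4q$. For $J\subseteq K$, write $A_J=\bigcup_{g\in J}A_g$, and set
$$f_h(Y)=\min\Big\{m,\ \min_{|J|\le4q}\big(\chi(|J|)+|Y\setminus A_J|\big)\Big\}.$$

**Lemma 12.** *The function $f_h$ is monotone and submodular. For every $g\in K$, it has value $m$ on the set $O_g=\{(i,g(i),h(g)):i\in[m]\}$.*

*Proof.* Monotonicity is immediate, and it implies the submodular inequality for $Y,Y'$ when either set has value $m$. Otherwise, the minimizers $J,J'$ for the two sets have size below $2q$, so $J\cup J'$ is admissible.

Use $J\cup J'$ for $Y\cup Y'$, and $J\cap J'$ for $Y\cap Y'$. This decreases the sum of the $\chi$ terms by $\Delta|J\setminus J'||J'\setminus J|$. A symbol contributes more to the other terms than before only if it lies in $(A_J\cap A_{J'})\setminus A_{J\cap J'}$, and then its contribution grows by at most $1$. There are at most $\Delta|J\setminus J'||J'\setminus J|$ such symbols, which proves submodularity.

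The set $O_g$ avoids $A_g$ and meets every other $A_{g'}$ in at most $2m/L\le m/(2q)$ symbols. Hence, $\chi(|J|)+|O_g\setminus A_J|\ge m$ for every admissible $J$. ∎

*Proof of Theorem 3.* There is an element $(\kappa,i,j)$ for every $\kappa\in K^q$, $i\in[m]$ and $j\in[q]$. Its guess is $\kappa$, its round is $j$, and its symbol under $h$ is $(i,\kappa_j(i),h(\kappa_j))$. For a uniformly random $h$, let
$$f(S)=\sum_{j=1}^q\mathbb E_h\big[f_h(\text{symbols of the elements of }S\text{ in round }j)\big].$$
This function is monotone and submodular, and it is at most $qm$.

Write labels as strings of $\log_2L$ bits. The element $(\kappa,i,j)$ occupies the vertex $(i,j)$, and for every bit position $a$ it also occupies
$$(i,j,j',a,\kappa_j(i)_a)\ \text{ for all }j'>j,\qquad(i,j',j,a,1-\kappa_{j'}(i)_a)\ \text{ for all }j'<j .$$
These are at most $p$ vertices. The elements with any one guess are disjoint, so $k=qm$. By Lemma 12, the keyed stream has optimum $qm$.

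Consider a feasible set of decoys. An element with $\kappa_j(i)\ne\kappa^*_j(i)$ conflicts with every later arrival that has the same $i$. The set thus has at most $m$ such elements, and each adds at most $1$.

Every other decoy of round $j$ has its symbol in $A_{\kappa^*_j}$ unless $h(\kappa_j)=h(\kappa_j^*)$, which happens with probability $1/q$. There are at most $m$ of these decoys. Taking $J=\{\kappa_j^*\}$ shows that they contribute at most $2m/q$ in this round.

The set therefore has value at most $3m$. By Lemma 5, for large $m$, every algorithm with at most $\sqrt{|K|}$ bits has ratio at least $q/4$. Since $\sqrt{|K|}\ge e^{k/(48q^4)}$, the theorem follows. ∎

### 3.4 Proof of Proposition 6

Let $a=\log_2L$, let $r$ be a large odd constant, and let $s=\lceil r^{3/4}\rceil$. After fixing $r$, choose $\beta\in(0,1/\sqrt s)$ and $R_0$ so that
$$(1+\beta)^{as}-1+2^{as}/R_0\le\eta^2.\tag{6}$$

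The keys are balanced maps $g\colon[N]\to\{\pm1\}$ whose pairwise correlations obey $|\frac1N\sum_ig(i)g'(i)|\le\beta$. To find them, select greedily among the vectors $(u,-u)$ with $u\in\{\pm1\}^{N/2}$. By Hoeffding's inequality, this yields at least $e^{\beta^2N/4}/2$ keys.

An address is an $a\times r$ array over $[N]$. The *$g$-sum* of a row is the sum of $g$ over its entries. The label $\lambda_g(x)$ is the vector of signs of the $a$ row sums, so all label classes have the same size.

The matrix $\Gamma$ chooses an independent uniform set of $s$ positions in each row and resamples the entries there uniformly. It is an average of orthogonal projections, and hence is symmetric and positive semidefinite.

The matrix $M_g$ chooses positions in the same way, together with a uniform *target* label. In each row, it resamples the chosen entries conditioned on the $g$-sum keeping its absolute value and having the target sign. If this is impossible in some row, the process *fails*. We let $M_g(x,y)$ be the probability that it succeeds and outputs $y$.

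*Property (a).* The bound $M_g(x,C)\le1/L$ holds because the target is uniform.

For the other bound, let $Y_\sigma$ be the set of rows with $g$-sum $\sigma$, and consider the step from $Y_\sigma$ to $Y_{\sigma'}$, where $\sigma'=\pm\sigma$. It commutes with permuting the positions, and with applying a $g$-preserving permutation of $[N]$ in one position. These operations generate a group that is transitive on $Y_{\sigma'}$. Thus, every row of $Y_{\sigma'}$ receives the same total probability from $Y_\sigma$, and this total is at most $|Y_\sigma|/|Y_{\sigma'}|=1$. Given $y$ and the class $C$, both the old row sums and the target are determined. Therefore, $M_g(C,y)\le1/L$.

Let $\sigma_I$ be the old $g$-sum of the chosen positions in a row. The required new sum of these positions has the correct parity, and its absolute value is at most $2|\sigma|+|\sigma_I|$. For a uniform address, the row therefore fails with probability at most $(2\sqrt r+\sqrt s)/s$, by Markov's inequality. This is below $\eta/a$ for large $r$.

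*Property (b).* Call $x$ stable if each of its row sums obeys $|\sigma|\ge r^{7/16}$. All but an $O(ar^{-1/16})$ fraction of the addresses are stable.

Fix a row of such an address, and apply $M_{g'}$ with $g'\ne g$. The positions are chosen independently of the keys, so $\mathbb E[\sigma_I^2]\le s+(s\sigma/r)^2$. Now condition on success, on the positions, and on the $g'$-values of the new entries. These entries are independent, and their $g$-values have bias at most $\beta$. Their $g$-sum thus has second moment at most $s+\beta^2s^2\le2s$. The same bound holds for $\Gamma$.

To change its sign, the row sum must move by at least $|\sigma|$. By Markov's inequality applied to the squared change, the process succeeds and changes the sign with probability at most
$$\frac{6s}{\sigma^2}+\frac{2s^2}{r^2}=O(r^{-1/8}).$$
A union bound over the rows proves (b) for large $r$.

*Property (c).* Fix the positions and the target. They partition $X$ into *cells*, each consisting of the addresses that agree outside the chosen positions. Fix a cell $E$, and take expectations over a uniform address in $E$.

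For $x\in E$, the output of $M_g$ has a density $\phi_{x,g}$ on $E$. This density is zero in case of failure. Otherwise, it is the normalized indicator of an event determined by the $g$-values of the $as$ free entries. Hence, $\phi_{x,g}\le2^{as}$ and $\mathbb E[\phi_{x,g}]\le1$.

For $g\ne g'$, the joint distribution of $(g,g')$ on one entry is at most $1+\beta$ times the product distribution. Therefore, $\operatorname{Cov}(\phi_{x,g},\phi_{x',g'})\le(1+\beta)^{as}-1$. For $g=g'$, the covariance is at most $2^{as}$.

Let $\Phi=\sum_{x\in E,\,g}w(x,g)\phi_{x,g}$ and $w_g=\sum_{x\in E}w(x,g)$. We have $w_g\le|E|/R_0$ and $\sum_gw_g\le|E|$, so (6) gives
$$\operatorname{Var}\Phi\le\big((1+\beta)^{as}-1\big)|E|^2+2^{as}\sum_gw_g^2\le\eta^2|E|^2 .$$
By the Cauchy–Schwarz inequality, the mass sent from $E$ to $B$ is
$$\mathbb E[\Phi\cdot\mathbf 1_B]\le\sum_gw_g\,\frac{|B\cap E|}{|E|}+\eta|E| .$$
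The first term is the mass that uniform resampling sends to $B$. Summing over the cells, and averaging over the positions and the target, proves (c). ∎

## 4 Conclusion

We showed that polynomial and quasi-polynomial memory do not improve the one-pass ratio for a matroid. For $p$-matchoids they improve it by at most a constant factor, even with many passes.

Some questions remain open. The exponents $\delta$ in Theorems 1 and 2 are small and depend on $\varepsilon$ and $p$, and we do not know whether beating $\rho_\star$ requires $2^{\Omega(k)}$ bits. Our fully exponential bound loses a factor of $\log p$ and does not use coverage functions. We also did not optimize the constant in Theorem 2, and we do not determine the exact ratio for any $p\ge2$.
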